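# Finite moral records can remove the invasion barrier to indirect reciprocity in infinite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation through reputation usually needs a critical mass of discriminators, who help the good and refuse the bad. The Staying norm lowers this critical mass to the order of the assessment error. Here we show that it can be lowered to exactly zero while the errors remain fixed. We construct a stochastic norm, "Reviewing," in which an observer keeps one of 21 records for each person and publishes only a good or bad image. We assume an infinite population, long-run average payoffs, and errors in performing and observing actions but not in keeping records. From almost every initial distribution of records, and at any positive frequency of discriminators, the fraction of good images tends to one among discriminators and to zero among unconditional cooperators and defectors. Discriminators therefore displace both whenever the benefit of help exceeds its cost. A single norm achieves this for all positive error rates below one half. Calibrated to the error rates, Reviewing also makes discriminators strictly stable against every action rule based on the published images of donor and recipient. The records oscillate ever more slowly and thereby act as a clock, which lets the population escape a classical limit on inference with finite memory.

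# Introduction

A reputation system must first become established before it can maintain cooperation. In indirect reciprocity, people pay to help others and are repaid by third parties who learn of their conduct<sup>1,2</sup>. When few people respond to reputations, a good image earns little, while each defector who is mistaken for a good person is as expensive as ever. Discriminators therefore spread only above a threshold frequency, which we call the invasion barrier.

How low can this barrier be? Sasaki, Okada and Nakai<sup>3</sup> showed that it is at least the cost-to-benefit ratio $c/b$ for the second-order norms with two images. They then proposed Staying, under which a donor who meets a bad recipient is not assessed and keeps the previous image. Its barrier is

$$z_R=\frac{e_2c}{\lambda(b-c)},\qquad \lambda=(1-e_1)(1-2e_2), \tag{1}$$

where $e_1$ and $e_2$ are the rates of implementation and assessment error. This is small when errors are rare. It is nevertheless positive, and it exceeds one when errors are frequent or $b$ is close to $c$.

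Other studies have examined three-valued reputations<sup>4,5</sup>, records that count defections<sup>6</sup>, and exact conditions for stability under noise<sup>7,8</sup>. In the last of these, noise again has a price: Simple-standing and Stern-judging, for example, require $b/c>1/\lambda$. There is a general reason to expect such a price. Hellman and Cover<sup>9</sup> proved that a fixed rule with finitely many memory states cannot distinguish two noisy coins with vanishing error, however long it watches them. An observer with a finite record for each person seems to face exactly this task.

The limit disappears if the rule may change with time. Cover<sup>10</sup> obtained vanishing error with four states by reversing a decision only after an improbable run of evidence, with the required run growing slowly longer. Koplowitz<sup>11</sup> reduced the number of states to three. These rules need an external counter of unbounded size and a schedule that refers to it<sup>12</sup>. A social norm has neither. It responds only to the donor's record, the recipient's record and the observed action.

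We show that this information suffices, because the population can supply the schedule. We combine Cover's idea with a rock–paper–scissors cycle among the records. Such cycles can slow down indefinitely<sup>13</sup>, and cycles controlled by a rare state are used as clocks in distributed computing<sup>14,15</sup>. Judging conduct over long review periods is also familiar from repeated games<sup>16,17</sup>. Our contribution is a fixed finite norm whose reviews lengthen at a suitable rate, together with a proof that it sorts the population perfectly. To our knowledge, it is the first finite norm shown to have no invasion barrier at fixed positive error rates.

# Results

We use the giving game of ref. 3. A donor may pay $c>0$ to give $b>c$ to a random recipient in an infinite population. Intended help fails with probability $e_1$, and the observer misreads the action with probability $e_2$. Throughout, $0\le e_1<1$ and $0<e_2<1/2$. Intended help is thus seen as help with probability $\varepsilon=e_2+\lambda$. For Staying, these assumptions give exactly the model of ref. 3.

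The observer keeps a record for each person, updates it without further error, and publishes a binary image determined by it. An *action rule* gives the probability of intending to help as a function of the donor's and the recipient's images. Cooperators (X) always intend to help, defectors (Y) never do, and discriminators (Z) do so exactly when the recipient is good. Their frequencies are $x,y,z$. We write $g_S$ for the fraction of good images among the users of rule $S$. Payoffs $P_S$ are long-run averages at fixed frequencies, and the frequencies follow the replicator dynamics on a slower time scale.

We first identify the best performance that any norm could have. Among defectors and discriminators, with $g_Y$ and $g_Z$ averaged over time,

$$P_Z-P_Y=(1-e_1)\big[(b-c)z(g_Z-g_Y)-cg_Y\big]\le(1-e_1)(b-c)z. \tag{2}$$

Staying has $g_Y=e_2$ and $g_Z=\varepsilon$, which gives equation (1). For $z>0$, equality in equation (2) requires perfect sorting: $g_Y=0$ and $g_Z=1$.

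Under Reviewing, each record includes a *mark*, which changes according to Table 1 regardless of conduct. Most people come to cycle through marks 1, 2 and 3. During mark 2 they are tested on helping the good, and during mark 3 on refusing the bad. An image is preserved unless a whole review passes with almost no evidence in its support. Two parameters $\theta_2,\theta_3\in(0,1)$ set the strictness of the tests (see Methods). We consider three versions:

- The **universal** version has 21 records and $\theta_2=\theta_3=1/2$.
- The **calibrated** version has 21 records, $\theta_2=\varepsilon$ and $\theta_3=1-e_2$.
- The **one-test** version has 13 records and $\theta_2=1/2$. Like Staying, it ignores all conduct toward bad recipients.

**Theorem 1 (perfect sorting).** *For Lebesgue-almost every initial distribution of marks, the following limits hold in every population with finitely many action rules and $z>0$. The initial records may otherwise be arbitrary and may be correlated with the action rules.*

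*(a) In the universal version with $e_1<1/2$, $g_Z\to1$ and $g_X,g_Y\to0$.*

*(b) In the calibrated version, $g_Z\to1$ and $g_S\to0$ for every action rule $S\ne Z$.*

*(c) In the one-test version with $e_1<1/2$, $g_Z,g_X\to1$ and $g_Y\to0$.*

The exceptional set does not depend on the error rates or on the composition of the population. All three versions attain the upper bound in equation (2) at every $z>0$. No norm can therefore give discriminators a larger advantage over defectors at any mixture of the two. In a population of discriminators, help is given in a limiting fraction $1-e_1$ of games, which is also the maximum possible.

**Theorem 2 (no invasion barrier).** *Let $b>c$, and assume the corresponding hypotheses of Theorem 1.*

*(a) In the universal and calibrated versions, the replicator dynamics of X, Y and Z converge to $z=1$ from every state with $z>0$.*

*(b) In the calibrated version, discriminators take over against any finite collection of action rules whenever $z>b/(2b-c)$. In particular, they are strictly evolutionarily stable. They take over from every $z>0$ if each rival, when its own image is bad, helps good recipients at least as often as bad ones.*

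*(c) In the one-test version, the replicator dynamics of X, Y and Z satisfy $y\to0$ from every state with $z>0$.*

For example, take $b=1.5$ and $c=1$. With $e_1=e_2=0.01$, Staying needs about 2% discriminators to displace defectors. With $e_1=e_2=0.3$, equation (1) exceeds one and Staying fails at every frequency. The universal version of Reviewing succeeds from every positive frequency in both cases.

This cannot be achieved by records that settle into an ordinary stationary state. The following statement is the Hellman–Cover bound<sup>9</sup> translated into our setting.

**Proposition 3.** *Consider any norm with $n$ records in a population of defectors and discriminators. Suppose that their record distributions converge, and that a defector's record chain has a unique stationary distribution in the limit. Then $P_Z>P_Y$ requires*

$$z>\frac{c}{(b-c)(\gamma^{n-1}-1)},\qquad \gamma=\frac{\varepsilon(1-e_2)}{e_2(1-\varepsilon)}. \tag{3}$$

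Reviewing avoids this bound because the distribution of its records keeps oscillating, although the distribution of published images converges.

# Discussion

Staying shows the value of leaving an image untouched when an interaction says little about the donor<sup>3</sup>. Reviewing takes this principle to its limit. Images are reconsidered ever more rarely and on ever stronger evidence. The pace is essential. Reviews of bounded length would keep introducing mistakes, whereas reviews that lengthened too quickly would leave early mistakes uncorrected. Under Table 1, the typical length of a review diverges but is at most logarithmic in elapsed time.

The unbounded memory that Cover's rule obtains from an external counter is held here in the frequencies of the marks. Nobody measures those frequencies. They act only through whom each donor happens to meet. Thus a bound on the memory kept about each person does not by itself bound the accuracy of a reputation system, and an analysis confined to stationary records can miss the best norms.

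The result marks a theoretical limit and depends on the idealizations of the model. As in ref. 3, the population and the number of games in a lifetime are infinite. Sorting may be very slow when discriminators are rare, and we make no claim for finite populations or for selection on the time scale of the reviews. Reliable records are also needed. If each of $n$ possible records, at least one of them good, is replaced by a uniformly random one at rate $\mu>0$, then $\dot g_Y\ge\mu/n-(1+\mu)g_Y$. Equation (2) then gives a positive barrier for every norm.

Stability is proved for action rules that use the published images. A player who could read the full record, or track the cycle, could withhold help when it would not count. Calibration matters as well, since the universal version accepts players who help slightly less often than discriminators do. It remains open whether a finite norm can combine perfect sorting with resistance to players who track the cycle, and how few records suffice to remove the barrier.

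# Methods

**Records, images and errors.** Each person acts as a donor at the times of a Poisson process of rate one. A norm consists of a finite set of records, a map from records to images in $\{G,B\}$, and a fixed stochastic updating rule. This rule gives the donor's new record from the two current records and the apparent action.

Let $\sigma_S(I,I')$ be the probability that a user of rule $S$ with image $I$ intends to help a recipient with image $I'$. The donor then appears to help with probability $e_2+\lambda\sigma_S(I,I')$. If $m$ is the population's record distribution, these probabilities and the norm determine a matrix $Q_S(m)$ of transition rates. The record distributions $m_S$ satisfy

$$\dot m_S=m_SQ_S(m),\qquad m=\sum_Sx_Sm_S,$$

where $x_S$ is the frequency of $S$. The record of a focal person is a Markov chain with rates $Q_S(m(t))$.

Write $g=\sum_Sx_Sg_S$. When only Y and Z are present, $P_Y=(1-e_1)bzg_Y$ and $P_Z=(1-e_1)(bzg_Z-cg)$, with the image frequencies averaged over time. This gives equation (2).

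**Reviewing norm.** A record contains a mark from $\{1,2,3,\text{new},\text{waiting}\}$ and a *standing* from $\{G,B_2,B_3\}$. The image is good exactly when the standing is $G$. Marks change according to Table 1, and numerical marks are read modulo three.

Test 2 concerns good recipients, and conforming to it means helping. Test 3 concerns bad recipients, and conforming to it means refusing. A person with mark $i\in\{2,3\}$ and standing $G$ or $B_i$ is under review in test $i$. That person's record also contains a counter, which is used as follows.

1. When mark $i$ is acquired, the counter is set to 1 for standing $G$ and to 2 for standing $B_i$.
2. A positive counter can drop by one in a game that leaves the donor's mark unchanged and whose recipient has the image concerned. For standing $G$, it drops with probability $(1-\theta_i)/4$ if the action appears to conform. For standing $B_i$, it drops with probability $\theta_i/4$ if the action appears not to conform.
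3. When mark $i$ is lost, a counter of zero confirms the standing. Otherwise the standing is switched between $G$ and $B_i$ with probability $1/2$. This is done before the next review opens.

Everything else is preserved. There are $3\cdot3+2(2+3+1)=21$ records. The one-test version omits $B_3$ and test 3, leaving $4\cdot2+(2+3)=13$.

**Mark dynamics.** Let $u_1,u_2,u_3,v,w$ be the frequencies of the marks 1, 2, 3, new and waiting. We assume that all five are initially positive. Table 1 gives the closed system

$$
\begin{aligned}
\dot u_1&=u_1(u_3-u_2-v+w),\\
\dot u_2&=u_2(u_1-u_3+w/2),\\
\dot u_3&=u_3(u_2-u_1+w/2),\\
\dot v&=-v^2,\\
\dot w&=v^2+vu_1-w(u_1+u_2/2+u_3/2).
\end{aligned}\tag{4}
$$

We label the initial time $t_0$ so that $v=1/t$. The product $H=u_1u_2u_3$ satisfies

$$\frac{d}{dt}\log H=2w-v. \tag{5}$$

In particular, $tH(t)$ is nondecreasing.

**Lemma 1.** *For almost every initial distribution of marks, $w=O(1/t)$ and $H\to0$.*

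The proof is in Text S1. From now on we fix such an initial distribution. Constants in asymptotic estimates may depend on it and on the other fixed parameters.

**Length of reviews.** For large $t$, put

$$L=L(t)=-\log H(t),\qquad D=e^{3L/4},\qquad \mathcal W=[t-D,t].$$

Then $L\to\infty$ and $1/t=O(e^{-L})$, so $D=O(t^{3/4})$. Lemma 1 and equation (5) give

$$\int_{\mathcal W}(v+w)=O(e^{-L/4}),\qquad L(s)=L+o(1)\ \text{ uniformly for }s\in\mathcal W. \tag{6}$$

A *spell* is a maximal interval during which a person keeps one mark. It is *complete* if it begins and ends in $\mathcal W$. We call a path of marks *regular* if it has three properties:

- (i) The mark belongs to $\{1,2,3\}$ throughout $\mathcal W$.
- (ii) Every spell overlaps $\mathcal W$ for a time less than $5L$.
- (iii) Every complete spell lasts at least $L/10$. If it has mark $i$ and begins at time $s$, then $u_{i+1}(s)\le e^{-L/5}$.

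**Lemma 2.** *For any action rule and initial record, the path of marks is regular with probability $1-O(e^{-L/20})$.*

*Proof.* The mark is itself a Markov chain, with rates that do not depend on the action rule. Each initial mark has positive frequency. It therefore suffices to treat a random member of the population, whose mark distribution is given by system (4).

Property (i) fails with probability at most $(v+w)(t-D)+\int_{\mathcal W}v=O(e^{-L/4})$.

For property (ii), system (4) gives

$$\frac{d}{ds}\log\frac{u_{i-1}}{u_i}=3u_{i+1}-1+O(v+w).$$

Since $H\le u_j\le1$, this logarithm has absolute value at most $L+o(1)$ on $\mathcal W$. Hence $\int u_{i+1}\ge L-o(1)$ over every subinterval of length $5L$. Mark $i$ is lost at rate at least $u_{i+1}$, so a spell survives its first $5L$ time units in $\mathcal W$ with probability $O(e^{-L})$. The expected number of spells meeting $\mathcal W$ is at most $D+1$. Thus (i) holds and (ii) fails with probability $O(e^{-L/4})$.

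For property (iii), changes from mark $i-1$ to mark $i$ occur at the unconditional rate $u_{i-1}u_i=H/u_{i+1}$. The expected number of such changes in $\mathcal W$ at times when $u_{i+1}>e^{-L/5}$ is $O(De^{-4L/5})=O(e^{-L/20})$. Moreover, $\dot u_j\le u_j$ implies

$$\int_s^{s+L/10}u_{i+1}\le u_{i+1}(s)e^{L/10}. \tag{7}$$

This bounds the probability that a spell beginning at $s$ gives way to mark $i+1$ within time $L/10$. Multiplying by the entry rate and integrating, the expected number of these short spells is $O(De^{-9L/10})=O(e^{-3L/20})$. ∎

**Outcome of a review.** Fix an action rule $S$. A donor with image $I$ appears to conform to tests 2 and 3 with respective probabilities

$$p_2^I=e_2+\lambda\sigma_S(I,G),\qquad p_3^I=1-e_2-\lambda\sigma_S(I,B).$$

Define

$$\kappa_i=(1-\theta_i)p_i^G/4,\qquad \kappa_i'=\theta_i(1-p_i^B)/4.$$

Both lie in $(0,1/4)$, and the smaller is at most $1/8$. We say that $S$ *passes* test $i$ if $\kappa_i\ge\kappa_i'$, that is, if

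$$(1-\theta_i)p_i^G+\theta_ip_i^B\ge\theta_i. \tag{8}$$

Otherwise it *fails*.

In the calibrated version, $\theta_i$ is the largest possible value of $p_i^I$. Thus Z passes both tests and every other rule fails at least one. If $\theta_2=\theta_3=1/2$ and $e_1<1/2$, then $\varepsilon>1/2>e_2$. In that case Z passes both tests, Y fails test 2, and X passes test 2 but fails test 3.

Now condition on a person's action rule, initial record and entire path of marks. Consider a spell with mark $i\in\{2,3\}$ that begins after $t_0$. Its *exposure* $\Lambda$ is the integral, over the spell, of the frequency of people who have the image concerned in test $i$ and a mark other than $i+1$.

Games with these recipients cannot end the spell. They form a Poisson process independent of the games that can, so the conditioning leaves their law unchanged. The number of events that would lower the counter is therefore Poisson, with mean $\kappa_i\Lambda$ for standing $G$ and $\kappa_i'\Lambda$ for standing $B_i$. The standing is conditionally a Markov chain, which moves from $G$ to $B_i$ and from $B_i$ to $G$ at the end of the spell with respective probabilities

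$$\alpha=\tfrac12e^{-\kappa_i\Lambda},\qquad \beta=\tfrac12(1+\kappa_i'\Lambda)e^{-\kappa_i'\Lambda}. \tag{9}$$

Both are at most $1/2$. With limits taken as $\Lambda\to\infty$, we also have

$$
\begin{aligned}
&\text{if $S$ passes:}&& \beta\ge\tfrac12e^{-\Lambda/8},\quad \alpha\le\beta,\quad \alpha/\beta\to0;\\
&\text{if $S$ fails:}&& \alpha\ge\tfrac12e^{-\Lambda/8},\quad \beta/\alpha\to0.
\end{aligned}\tag{10}
$$

The factor $1+\kappa_i'\Lambda$ makes the first limit valid even when equality holds in condition (8). This is why the counter of a bad person starts at 2.

Let $\pi_G,\pi_2,\pi_3$ be the conditional probabilities of the three standings. A review in test $i$ leaves $\pi_G+\pi_i$ unchanged and replaces $\pi_G$ by

$$\pi_G^+=(1-\alpha)\pi_G+\beta\pi_i. \tag{11}$$

**Supply of good and bad recipients.** A long review is informative only if it includes many recipients of the relevant kind. The norm maintains this supply itself.

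**Lemma 3.** *Under the hypotheses of Theorem 1, $\liminf g(t)>0$. In the versions with two tests, $L(t)(1-g(t))\to\infty$.*

*Proof.* Consider a discriminator. With positive probability, the interval $(t_0,t_0+1)$ contains a whole spell with mark 2 followed by a whole spell with mark 3. Condition on any such path. Both exposures are at most one, so after these spells $\pi_G\ge e^{-1/8}/4>1/5$, whatever the earlier standing. At that time,

$$\pi_G\ge1/10,\qquad \pi_G+\pi_2\ge1/5,\qquad \pi_G+\pi_3\ge1/5. \tag{12}$$

These inequalities persist. Indeed, $\alpha\le\beta\le1/2$ and equation (11) give

$$\pi_G^+\ge\min\{\pi_G,(\pi_G+\pi_i)/2\}.$$

The sum $\pi_G+\pi_i$ is unchanged. For the other test $j$, we have $\pi_G^++\pi_j\ge\min\{\pi_G+\pi_j,1/2\}$. Since $z>0$, the first assertion follows. The argument also covers the one-test version, where $\pi_3=0$.

For the second assertion, put $h=1-g$ and $J=[t-20L,t]$, which lies in $\mathcal W$ for large $t$. Follow a random member of the population. On a regular path, $J$ contains a whole spell with mark 3 and at most 201 changes of mark. Each change preserves the standing with conditional probability at least $1/2$. By Lemma 2,

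$$h(t)\ge2^{-201}\big(h(s)-O(e^{-L/20})\big)\qquad\text{for all }s\in J.$$

Suppose that $L(t)h(t)$ stays bounded along a sequence $t\to\infty$. Along that sequence, $h\le M/L$ throughout $J$ for some constant $M$. On a regular path, the spell with mark 3 then has exposure at most $5M$. By equation (9), the person is bad at its end with probability at least $e^{-5M}/2$, whatever the earlier standing. Therefore

$$h(t)\ge2^{-202}e^{-5M}(1-o(1)),$$

which contradicts $h(t)\le M/L\to0$. ∎

**Image dynamics.** We now prove Theorem 1. By the classification following condition (8), it suffices to show that $g_S\to1$ if $S$ passes every test in use, and that $g_S\to0$ otherwise. By Lemma 2 we may condition on a regular path. All estimates below are uniform over such paths.

Put $f_2=g$ and $f_3=1-g$. By property (iii) and inequality (7), a complete spell for a test $i$ in use has

$$\Lambda\ge\frac{L}{10}\min_{\mathcal W}f_i-e^{-L/10}.$$

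The right side diverges by Lemma 3 and equation (6). The vanishing ratios in (10) are thus bounded, for all complete spells, by some $\rho=\rho(t)\to0$.

On the other hand, property (ii) gives $\Lambda\le5L$. For each complete spell, let $r=\beta$ if $S$ passes its test and $r=\alpha$ if it fails. Then $r\ge e^{-5L/8}/2$. Each half of $\mathcal W$ contains at least $D/(30L)-2$ whole spells with each mark. For either test and either half, therefore,

$$\sum r\ge\frac{e^{L/8}}{60L}-1\longrightarrow\infty. \tag{13}$$

We use the following elementary fact. If a quantity $q\le1$ undergoes successive updates satisfying $q^+\le(1-r)q+r\rho$, its final value is at most $\rho+\exp(-\sum r)$.

*If $S$ passes test $i$,* each of its complete reviews gives $\pi_i^+\le(1-\beta)\pi_i+\beta\rho$, and the other test does not alter $\pi_i$. By (13), $\pi_i=o(1)$ throughout the second half of $\mathcal W$. If $S$ passes every test, it follows that $\pi_G\to1$.

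*If $S$ fails both tests,* every complete review gives $\pi_G^+\le(1-\alpha)\pi_G+\alpha\rho$. Hence $\pi_G\to0$.

*If $S$ fails test $i$, and the other test $j$ is passed or absent,* then $\pi_j=o(1)$ in the second half of $\mathcal W$. The quantity $q=\pi_G+\pi_j$ is unchanged by test $j$, while test $i$ gives

$$q^+=q-\alpha\pi_G+\beta\pi_i\le(1-\alpha)q+\alpha(\pi_j+\rho).$$

Applying the same fact in the second half, with $\rho+o(1)$ in place of $\rho$, yields $\pi_G\le q\to0$. This proves Theorem 1. ∎

**Evolutionary dynamics.** We next prove Theorem 2. Let $\tau$ denote evolutionary time, so that $dx_S/d\tau=x_S(P_S-\bar P)$, where $\bar P$ is the mean payoff. Theorem 1 determines all payoffs when $z>0$.

For part (a), they are

$$P_X=(1-e_1)(bx-c),\qquad P_Y=(1-e_1)bx,\qquad P_Z=(1-e_1)\big[bx+(b-c)z\big].$$

Consequently $dz/d\tau\ge(1-e_1)(b-c)z^2(1-z)$, and $z\to1$.

For part (b), discriminators are good and all rivals are bad in the limit. Ignoring the costs paid by a rival $S$, we obtain

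$$P_Z-P_S\ge(1-e_1)\Big[(b-c)z+b\sum_{S'\ne Z}x_{S'}\big(\sigma_{S'}(B,G)-\sigma_{S'}(B,B)\big)\Big].$$

Under the stated condition on the rivals, the sum is nonnegative and we conclude as in part (a). In general it is at least $-(1-z)$, which gives

$$dz/d\tau\ge(1-e_1)z(1-z)\big[(2b-c)z-b\big].$$

Thus $z\to1$ whenever $z>b/(2b-c)$, and this threshold is less than one.

For part (c),

$$P_Z-P_X=(1-e_1)cy,\qquad P_Z-P_Y=(1-e_1)\big[(b-c)z-cx\big].$$

Suppose that $\int y\,d\tau=\infty$. The first identity gives $x/z\to0$, so eventually $P_Z-P_Y\ge(1-e_1)(b-c)z/2$. From then on $z$ is nondecreasing and $y/z$ decays exponentially, a contradiction. Hence $y$ is integrable. Its derivative is bounded, so $y\to0$. ∎

**Stationary records.** Finally, we prove Proposition 3. The limiting record distributions are stationary for the limiting transition rates. Each rate for a discriminator lies between $(1-\varepsilon)/(1-e_2)$ and $\varepsilon/e_2$ times the corresponding rate for a defector. The two chains therefore have the same possible transitions, and each has a unique stationary distribution.

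By the Markov chain tree theorem<sup>18</sup>, the stationary probability of a state in such a chain is proportional to a sum over the spanning trees directed toward that state. Each tree contributes the product of its $n-1$ transition rates. Comparing these products and normalizing gives $g_Z\le\gamma^{n-1}g_Y$. If $P_Z>P_Y$, equation (2) forces $g_Z>0$ and hence $g_Y>0$, and then gives inequality (3). ∎

# Tables

**Table 1. How the donor's mark changes under Reviewing.**

| Donor's mark | Recipient's mark | Donor's next mark | Probability |
|---|---|---|---|
| 1 | 2 | 2 | 1 |
| 2 | 3 | 3 | 1 |
| 3 | 1 | 1 | 1 |
| new | new | waiting | 1 |
| 1 | new | waiting | 1 |
| waiting | 1 | 1 | 1 |
| waiting | 2 | 2 | 1/2 |
| waiting | 3 | 3 | 1/2 |

In all other cases the mark is preserved. The first three rows produce the cycle, and the remaining rows gradually slow it down. "New" is only a label: no one enters the population.

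# Supporting Information

## Text S1: Proof of Lemma 1

We construct one solution that converges to the center of the cycle and measure every other solution against it. Each solution either approaches it exponentially fast or has $H\to0$. We then show that the first alternative has measure zero.

**Reduction to three variables.** Put $U=u_1+u_2+u_3$. System (4) gives

$$\dot U\ge U(w/2-v)=U(1-U-3v)/2.$$

Since $v\to0$ and $U>0$, we have $U\to1$ and $w\to0$. The ratio $\eta=w/(2v)$ satisfies

$$2\dot\eta=u_1(1-\eta)-\eta+v(1+\eta)(1+2\eta). \tag{S1}$$

The last term equals $(v+w)(1+\eta)$. For large $t$, the right side is therefore at most $-1/4$ whenever $\eta\ge2/3$. Thus $0\le\eta\le2/3$ eventually, and $w=O(1/t)$.

Substituting $u_3=1-v-2v\eta-u_1-u_2$, we obtain an equation $\dot\xi=f(\xi,1/t)$ for $\xi=(u_1,u_2,\eta)$, with $f$ polynomial. At $\xi_0=(1/3,1/3,1/4)$ we have $f(\xi_0,0)=0$, with Jacobian

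$$A=\begin{pmatrix}-1/3&-2/3&0\\ 2/3&1/3&0\\ 3/8&0&-2/3\end{pmatrix}.$$

Its eigenvalues are $\pm\mathrm i/\sqrt3$ and $-2/3$.

**A reference solution.** We claim that, for large $t$, there is a solution with

$$\xi^*(t)\to\xi_0,\qquad \dot\xi^*(t)=O(t^{-2}). \tag{S2}$$

Let $N\ge3$. Because $A$ is invertible, matching powers of $1/t$ gives a function $p(t)=\xi_0+\sum_{k=1}^N\xi_kt^{-k}$ that solves the equation up to $O(t^{-N-1})$. With $\xi=p+\zeta$, the equation becomes

$$\dot\zeta=A\zeta+R(t,\zeta),\qquad R(t,0)=O(t^{-N-1}).$$

For $t$ sufficiently large in terms of $N$, we have $|p-\xi_0|\le(|\xi_1|+1)/t$. Then $R$ has Lipschitz constant at most $C/t$ on $|\zeta|\le1/t$, with $C$ independent of $N$.

Let $\Pi_-$ and $\Pi_0$ be the real spectral projections of $A$ for the negative eigenvalue and the imaginary pair. On continuous functions with norm $\sup_{t\ge T}t^{N-1}|\zeta(t)|$ at most one, define

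$$(\Phi\zeta)(t)=\int_T^te^{A(t-s)}\Pi_-R(s,\zeta(s))\,ds-\int_t^\infty e^{A(t-s)}\Pi_0R(s,\zeta(s))\,ds.$$

The matrices $e^{As}\Pi_0$ are bounded for all real $s$. For $T\ge3N$ we also have

$$\int_T^te^{-2(t-s)/3}s^{-N}ds\le3t^{-N},\qquad \int_t^\infty s^{-N}ds=\frac{t^{1-N}}{N-1}.$$

Hence $\Phi$ has Lipschitz constant $O(1/N)$, and $\|\Phi0\|\to0$ as $T\to\infty$ for fixed $N$. Choosing first $N$ and then $T$ large makes $\Phi$ a contraction of the unit ball. Its fixed point gives a solution satisfying (S2). The corresponding $u_3^*$ also tends to $1/3$ and has derivative $O(t^{-2})$.

**Comparison with the reference solution.** Take any solution of system (4) with positive initial frequencies. Put $\delta_i=u_i-u_i^*$ and $d=\eta-\eta^*$, so that $\sum_i\delta_i=-2vd$. With $\psi(r)=r-1-\log r$, define for large $t$

$$F=\sum_{i=1}^3u_i^*\,\psi\!\left(\frac{u_i}{u_i^*}\right),\qquad K=2(1-\eta^*)\,\psi\!\left(\frac{1-\eta}{1-\eta^*}\right),\qquad E=F-vK.$$

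Taylor's theorem gives $\sum_i\delta_i^2=O(F)$ and $0\le K=O(d^2)$. For positive functions $a$ and $a^*$,

$$\frac{d}{dt}\big[a^*\psi(a/a^*)\big]=(a-a^*)\Big(\frac{\dot a}{a}-\frac{\dot a^*}{a^*}\Big)+\dot a^*\psi(a/a^*).$$

We apply this identity using (4), (S1) and (S2). The cyclic terms $\sum_i\delta_i(\delta_{i-1}-\delta_{i+1})$ cancel, leaving

$$
\begin{aligned}
\dot F&=vd\,\delta_1-2v^2d^2+O(v^2F),\\
\dot K&=d\,\delta_1-\frac{d^2}{(1-\eta)(1-\eta^*)}+O(vd^2).
\end{aligned}
$$

The terms in $d\,\delta_1$ cancel in $\dot E$. Since $F\le|E|+O(vd^2)$, there are constants $C$ and $t_1$ such that

$$\dot E\ge\tfrac12vd^2-Cv^2|E|\qquad\text{for }t\ge t_1. \tag{S3}$$

**Solutions that approach the boundary.** Suppose that $E>0$ at some time after $t_1$. By (S3) and $\dot v=-v^2$, it remains positive and satisfies

$$\frac{d}{dt}\big(e^{-Cv}E\big)\ge\tfrac12e^{-Cv}vd^2.$$

Thus $E$ tends to a limit in $(0,\infty]$. Because $vK\to0$, the function $F$ has the same limit.

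If this limit were finite, then $\int^\infty d(t)^2\,t^{-1}\,dt<\infty$. There would be times $s_k\to\infty$ with $\int_{s_k}^{s_k+1}d^2\to0$. The functions $\xi(s_k+\cdot)$ are bounded and have bounded derivatives on $[0,1]$. A subsequence therefore converges uniformly to a solution of $\dot\xi=f(\xi,0)$ with $\eta\equiv1/4$. Equation (S1) forces $u_1\equiv1/3$ for this solution, and the equation for $u_1$ then forces $u_2=u_3=1/3$. Hence $F(s_k)\to0$ along the subsequence, a contradiction.

It follows that $F\to\infty$. This implies $\min_iu_i\to0$, and so $H\to0$.

**The exceptional solutions.** Otherwise $E\le0$ for all large $t$. Then $F\le vK$, so $\delta_i=O(\sqrt v\,|d|)$. Subtracting the two copies of equation (S1) gives

$$2\dot d=(1-\eta)\delta_1-(1+u_1^*)d+O(v|d|)=-\tfrac43d+o(|d|).$$

Consequently, for every sufficiently large integer $T$,

$$|\xi(t)-\xi^*(t)|\le e^{-t/2}\qquad\text{for all }t\ge T. \tag{S4}$$

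Let $\mathcal N_T\subset\mathbb R^3$ be the closed set of values $\xi(T)$ for which (S4) holds. The trace of $A$ is $-2/3$, so for large $T$ the divergence of $f$ is at least $-1$ along all these solutions. By Liouville's formula, the image of $\mathcal N_T$ at time $t$ has volume at least $e^{-(t-T)}\operatorname{vol}(\mathcal N_T)$. By (S4), this volume is $O(e^{-3t/2})$. Letting $t\to\infty$ gives $\operatorname{vol}(\mathcal N_T)=0$.

For a fixed initial value of $v$, the flow from $t_0$ to $T$ is a diffeomorphism onto its image. The exceptional initial values of $\xi$ thus lie in a countable union of null sets. Integrating over the initial value of $v$ proves Lemma 1. ∎
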